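# Newton correction methods are almost never globally convergent on large random symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton correction method (NCM) and its orthogonal variant (O–NCM) converge locally to every real eigenpair of a generic symmetric tensor. We study whether they converge from almost every initial point, and prove that for typical large tensors they do not. For an orthogonally invariant Gaussian tensor of fixed order $m\ge3$ and dimension $n\to\infty$, with probability tending to one, both methods have at least $n^{-C}(m-1)^{n/2}$ disjoint regions in which the iterates circulate forever. Up to a polynomial factor, this is the expected number of real eigenpairs. When the fixed order is large enough, there are also exponentially many such regions of size independent of $n$. For fixed $n$ and $m\to\infty$, with probability tending to one, a constant fraction of all initial points fails. Finally, for $m,n\ge3$, we show that failure on an open set is unavoidable for smooth memoryless methods that use only second order information and converge superlinearly to all Newton-stable eigenpairs.

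## 1 Introduction

Jaffe, Weiss and Nadler [9] introduced NCM and O–NCM for computing real eigenpairs of symmetric tensors. Shifted power methods [10, 11] are attracted only by local extrema of the associated form. The two Newton methods are attracted, at a quadratic rate, by every real eigenpair of a generic tensor. The analysis in [9] is local and leaves global convergence open. In the experiments there, about $0.2\%$ of the runs on random tensors had not converged after 200 iterations, in every dimension tested. Regularization was suggested as a route to a global guarantee. Line search versions that converge globally to some eigenpair were later given in [12].

For symmetric matrices, O–NCM is the Rayleigh quotient iteration, which converges from almost every initial point [3]. Several other iterations fail on an open set of inputs and initial points. Examples are Newton's method for univariate polynomials [17], the nonsymmetric Rayleigh quotient iteration [4], and the Weierstrass and Ehrlich–Aberth root finders [16, 7]. General impossibility theorems for univariate root finding are due to Wasilkowski [19] and McMullen [13]. These results produce specially chosen inputs. They leave room for a guarantee on *most* inputs.

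In this paper we rule out such a guarantee for NCM and O–NCM. Section 2 defines *traps*, regions that the iterates never leave and in which they do not converge, and gives a local condition that produces one. Section 3 contains our main results. They show that a random tensor of high dimension has about as many traps as real eigenpairs, and that for a random tensor of high order the traps capture a positive fraction of the sphere. Section 4 shows that smooth memoryless regularization based on second order information does not remove traps for all tensors, whereas a safeguard that uses a bound on the tensor's norm does so generically. Section 5 discusses what remains open. The longer proofs are in the appendices.

**Notation.** The unit sphere in $\mathbb R^n$ is $S_{n-1}$. For a tensor $\mathcal T$, $\|\mathcal T\|$ is its norm as a multilinear form and $\|\mathcal T\|_F$ is its Frobenius norm. Matrices carry the operator norm. Unless stated otherwise, $c,C>0$ depend only on $m$ and may change from line to line.

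## 2 Newton correction methods and their traps

Let $\mathcal T$ be a real symmetric tensor of order $m\ge3$ and dimension $n$. For $x\in S_{n-1}$ put

$$M(x)=\mathcal T(I,I,x,\dots,x),\qquad \mu(x)=\mathcal T(x,\dots,x),$$

$$g(x)=M(x)x-\mu(x)x,\qquad H(x)=(m-1)M(x)-\mu(x)I .$$

Let $H_p(x)$ be the compression of $H(x)$ to $x^\perp$. The pair $(x,\mu(x))$ is an eigenpair if $g(x)=0$. It is *Newton-stable* if in addition $H_p(x)$ is invertible.

Both methods replace $x$ by $(x+u)/\|x+u\|$. In O–NCM, $u\perp x$ and $H_pu=-g$. In NCM, $Au=-g$, where $A=H-m\,x(Mx)^T$. Since $x^T(Au+g)=-(g+2\mu x)^Tu$, for $\mu\neq0$ both corrections are characterized by

$$Hu+g\in\mathbb Rx,\qquad b^Tu=0,\tag{1}$$

with $b=x$ for O–NCM and $b=x+g/(2\mu)$ for NCM. Neither method changes when $\mathcal T$ is rescaled.

**Definition 1.** A *trap of period* $p\ge2$ for an iteration $N$ consists of disjoint nonempty compact sets $K_0,\dots,K_{p-1}$, on which $N$ is defined and continuous, such that $N(K_i)\subset\operatorname{int}K_{i+1}$, with indices modulo $p$. On the sphere we require that the sets lie in one open hemisphere. The trap has *size at least* $\rho$ if each $K_i$ contains a ball of radius $\rho$ and different sets are at distance at least $\rho$.

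An orbit that enters a trap does not converge, even up to sign. Its later steps all have length at least $\rho$. A trap survives uniformly small continuous perturbations of $N$.

Every cycle of period $p\ge2$ whose multipliers have modulus less than one lies in a trap. Indeed, take a small ellipsoid that $N^p$ maps into its own interior, and slightly thicken its successive images.

### A planar example

For a function $F$ on $\mathbb R^k$, write $N_F(s)=s-\nabla^2F(s)^{-1}\nabla F(s)$. For a cubic in two variables this is Newton's method for two quadratic equations, whose dynamics is studied in [8]. We use the cubic

$$P(s)=-36s_1+13s_2+18s_1^2-13s_1s_2+\tfrac72s_2^2-\tfrac{169}3s_1^3+91s_1^2s_2-49s_1s_2^2+\tfrac{20}3s_2^3 .$$

**Lemma 1.** *The map $N_P$ has the cycle $(0,0)\mapsto(1,0)\mapsto(1,1)\mapsto(0,0)$, with multipliers $0$ and $24/169$.*

*Proof.* At these points the gradients are $(-36,13)$, $(-169,91)$ and $(-49,20)$, and the Hessians are

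$$J_0=\begin{pmatrix}36&-13\\-13&7\end{pmatrix},\quad J_1=\begin{pmatrix}-302&169\\169&-91\end{pmatrix},\quad J_2=\begin{pmatrix}-120&71\\71&-51\end{pmatrix}.$$

These matrices are invertible, and the Newton steps are $(1,0)$, $(0,1)$ and $(-1,-1)$. As $\nabla^2P$ is affine, the derivative of $N_P$ at the $k$th point is $E_k=I-J_k^{-1}J_{k+1}$. One finds

$$E_0=\begin{pmatrix}0&0\\-26&14\end{pmatrix},\qquad E_1\binom01=\binom2{54/13},\qquad E_2\binom2{54/13}=\frac1{169}\binom{516}{960}.$$

So $E_2E_1E_0$ has rank one and trace $(-26\cdot516+14\cdot960)/169=24/169$. ∎

We fix a trap $D_0,D_1,D_2\subset\mathbb R^2$ for $N_P$.

### A local condition for a trap

A *frame* is an orthonormal triple $X=(x,v_1,v_2)$. Write $z\in x^\perp$ as $(s,y)$, where $s\in\mathbb R^2$ holds the coordinates along $v_1,v_2$ and $y\in\mathbb R^{n-3}$ holds the remaining orthonormal coordinates. We call the monomials

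$$s^\alpha\ (|\alpha|\le3),\qquad y_j,\qquad s_iy_j$$

*pinned*. Given $\delta>0$, there is a unique decomposition

$$\mu(x+z)=1+\tfrac m2\|z\|^2+\delta^3P(s/\delta)+\tfrac12y^TLy+e(z)+R(z).\tag{2}$$

Here $L$ is symmetric, $e$ is a combination of pinned monomials, and each monomial of $R$ either is cubic and involves $y$, or has degree at least four. Let $\|e\|$ be the Euclidean norm of the coefficients of $e$. The following lemma is proved in Appendix A.

**Lemma 2.** *There is $C_0=C_0(m)\ge1$ with the following property. Let $B\ge2$ and $0<\delta\le B^{-C_0}$. Suppose that in some frame*

$$\|\mathcal T\|\le B,\qquad\|L^{-1}\|\le B,\qquad\|e\|\le\delta^4.\tag{3}$$

*Then NCM and O–NCM have a common trap of period three and size at least $\delta^2$, within distance $C\delta$ of $x$.*

## 3 Traps of random tensors

A *Gaussian tensor* is a symmetric tensor with density proportional to $\exp(-\|\mathcal T\|_F^2/2)$. For fixed $m$, its expected number of real eigenpairs is $(m-1)^{n/2}$ up to a factor polynomial in $n$ [2, 5].

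**Theorem 1.** *Fix $m\ge3$ and let $\mathcal T$ be Gaussian. With probability tending to one as $n\to\infty$, NCM and O–NCM have at least*

$$n^{-C}(m-1)^{n/2}$$

*pairwise disjoint common traps of period three and size at least $n^{-C}$.*

The size guaranteed by Theorem 1 shrinks with $n$, so a fixed tolerance might mistake these traps for eigenvectors. For large orders we obtain traps that do not shrink.

**Theorem 2.** *There is an absolute constant $m_0$ such that the following holds for each fixed $m\ge m_0$ and all sufficiently large $n$. If $\mathcal T$ is Gaussian, then with probability at least $1-e^{-cn}$, NCM and O–NCM have at least $e^{n/2}$ pairwise disjoint common traps of period three and size at least $c$.*

Both theorems are proved in Appendix B. We plant condition (3) at a random frame and bound the second moment of the resulting likelihood ratio. This technique was used for spiked tensors in [14]. Subag [18] developed the second moment method for critical points of Gaussian forms, and the factor $(1-q^2)/(1-q^{2m-2})$ in our proof already appears there. Here we also plant two nearly null directions of the Hessian, together with a prescribed cubic on them.

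The next result bounds the measure of the failing initial points.

**Theorem 3.** *Fix $n\ge2$ and let $\mathcal T$ be Gaussian. There is $c_n>0$ such that, with probability tending to one as $m\to\infty$, both methods fail to converge from at least a fraction $c_n$ of $S_{n-1}$.*

The proof, in Appendix C, follows the local limit approach to random polynomials of Nazarov and Sodin [15].

## 4 Methods based on second order information

Fix $m$ and $n$. A *second order method* is an iteration

$$x_{(k+1)}=\Phi\big(x_{(k)},M(x_{(k)})\big),$$

where $\Phi$ does not depend on $\mathcal T$. Such a method sees the value, gradient and Hessian of $\mu$ at the current point, and has no memory. It is *regular* at an eigenvector $x^*$ of $\mathcal T$ if, near $(x^*,M(x^*))$, the map $\Phi$ is $C^2$ and satisfies $\Phi(x,M)=x$ whenever $Mx\in\mathbb Rx$. Its *linearization* there is the derivative of $x\mapsto\Phi(x,M(x))$ at $x^*$.

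**Theorem 4.** *Suppose that a second order method satisfies one of the following conditions.*

*(i) $m,n\ge3$, and at every Newton-stable eigenpair with nonzero eigenvalue, of every tensor, the method is regular and its linearization vanishes.*

*(ii) $m\ge6$, $n\ge2$, and at some eigenpair of some tensor, the method is regular and its linearization has spectral radius less than one.*

*Then the method has a trap for every tensor in a nonempty open set.*

The proof is in Appendix D. Part (ii) uses interpolation, in the spirit of [19].

Part (i) covers NCM and O–NCM. It also covers the regularized correction $(A^TA+B_k)u=-A^Tg$ proposed in [9], whenever $B_k$ is a $C^2$ function of $(x,M)$ that vanishes at eigenvectors. An example is $B_k=\|g\|^2I$.

**Remark 1.** Part (ii) applies to the adaptive shifted power method for Z-eigenpairs [11]. Its shift for finding maxima is zero when the smallest eigenvalue of $M$ exceeds a fixed threshold. Let $M(x^*)$ have a large eigenvalue $\lambda$ on $x^*$ and equal $(\lambda/m)I$ on $x^{*\perp}$. Near these data the method is $x\mapsto Mx/\|Mx\|$, with linearization $\frac{m-1}mI$. So for $m\ge6$, the global guarantee for a sufficiently large fixed shift [10] does not extend to this adaptive shift, contrary to [9, Remark 1].

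The restriction to local information in Theorem 4 is needed, as a standard Kantorovich safeguard shows. Let $\gamma(x)$ be the smallest singular value of $H_p(x)$.

**Proposition 1.** *Let $B\ge\|\mathcal T\|$, and suppose that all real eigenpairs of $\mathcal T$ are Newton-stable. At $x$, take the O–NCM step if $B\|g(x)\|<c\gamma(x)^2$, and otherwise take the shifted power step with shift $mB$. For sufficiently small $c=c(m)$, this iteration converges from every initial point, and every real eigenvector attracts it quadratically.*

*Proof.* Put $\theta=B\|g\|/\gamma^2$, and use primes for values after an O–NCM step. We have $\|u\|\le\|g\|/\gamma$. Taylor's formula gives $\|g'\|\le CB\|u\|^2$ and $\gamma'\ge\gamma-CB\|u\|$. For $\theta<c$ and small $c$, it follows that $\theta'\le\theta/2$ and $\|u'\|\le\|u\|/2$. So once the test is passed it is always passed, and the iterates converge to an eigenvector.

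If the test were never passed, the iterates would converge to an eigenvector by [10, Theorem 4.4]. That theorem applies when the shift exceeds $(m-1)\|\mathcal T\|$ and there are finitely many real eigenvectors. But the test is passed near every eigenvector, a contradiction. The local rate is that of O–NCM [9, Theorem 2]. ∎

## 5 Discussion and summary

Convergence of NCM and O–NCM from almost every initial point fails for an overwhelming majority of tensors of high dimension, and also for an overwhelming majority of tensors of high order. Three questions remain.

**The failure rate.** Theorem 1 is consistent with the dimension-independent failure rate reported in [9], but does not prove it. We have no lower bound on the measure of the failing initial points that is uniform in $n$.

**Small orders.** The constant $m_0$ in Theorem 2 is large and has not been optimized. We do not know whether Gaussian tensors of order three typically have traps of size independent of $n$.

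**Other distributions.** Theorems 1–3 use orthogonal invariance. The simulations in [9] give all independent entries the same variance, a model these theorems do not cover. Theorem 4 gives a positive failure probability in that model for all $m,n\ge3$.

## Appendix A. Proof of Lemma 2

Write $O^*(t)$ for a quantity of norm at most $B^Ct$, where $C$ does not depend on $C_0$. Let $K_i$ consist of the points $w/\|w\|$, where

$$w=x+z,\qquad s\in\delta D_i,\qquad\|y\|\le\delta^{3/2}.$$

We compute one iteration from such a point. Put $p(z)=\mu(x+z)$ and

$$\lambda=\mu(w)/\|w\|^2,\qquad G=\nabla\mu(w)-m\lambda w,\qquad\widehat H=\nabla^2\mu(w)-m\lambda I.$$

By (1) and homogeneity, the next iterate is proportional to $w+u$, where

$$\widehat Hu+G\in\mathbb Rw,\qquad b^Tu=0,\tag{4}$$

and $b=w$ or $b=w+G/(2m\lambda)$.

By (2) and (3), $p=1+O^*(\delta^2)$ and $\nabla p=O^*(\delta)$. Euler's identity shows that the derivative of $\mu$ at $w$ in the direction $x$ is

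$$mp-z^T\nabla p=m+O^*(\delta^2).$$

Hence $\lambda=1+O^*(\delta^2)$, $G=O^*(\delta)$ and $b=x+O^*(\delta)$. The block of $\widehat H$ between $x$ and $x^\perp$ is $(m-1)\nabla p-\nabla^2p\,z=O^*(\delta)$.

Write $u=u_0x+\tilde u$ with $\tilde u\perp x$. The second equation in (4) expresses $u_0$ as a linear function of $\tilde u$ of norm $O^*(\delta)$. To the first equation apply the projection onto $x^\perp$ along $w$, which sends $tx+\tilde v$ to $\tilde v-tz$. With $f(z)=p(z)-\frac m2\|z\|^2$, system (4) becomes equivalent to

$$\big(\nabla^2f+O^*(\delta^2)\big)\tilde u=-\nabla f+O^*(\delta^3).$$

Now insert (2). The cubic terms of $R$ contribute $O^*(\|z\|\|y\|)$ to $\nabla_sf$ and $O^*(\|y\|)$ to $\nabla_s^2f$. We obtain

$$\begin{pmatrix}\delta\nabla^2P(s/\delta)+O^*(\delta^{3/2})&O^*(\delta)\\O^*(\delta)&L+O^*(\delta)\end{pmatrix}\binom{u_s}{u_y}=-\binom{\delta^2\nabla P(s/\delta)+O^*(\delta^{5/2})}{Ly+O^*(\delta^2)}.$$

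For large $C_0$, the second row gives $u_y=-y+O^*(\delta^2)+O^*(\delta)u_s$. Substitution in the first row changes only its error terms. Since $\nabla^2P$ is invertible on the compact sets $D_i$, the system has a unique solution, and

$$s+u_s=\delta N_P(s/\delta)+O^*(\delta^{3/2}),\qquad y+u_y=O^*(\delta^2),\qquad u_0=O^*(\delta^2).$$

In particular, both methods are defined and continuous on $K_i$. The next point has coordinates $z'=(z+\tilde u)/(1+u_0)$, so

$$s'/\delta=N_P(s/\delta)+O^*(\delta^{1/2}),\qquad y'/\delta^{3/2}=O^*(\delta^{1/2}).$$

For large $C_0$ this point lies in the interior of $K_{i+1}$. The claims about size and location follow from the definition of $K_i$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Put $d=m-1$. We apply Lemma 2 to $\mathcal T/a$, with the following parameters.

- For Theorem 1, $a=1$, $B=n^2$ and $\delta=B^{-C_0}$.
- For Theorem 2, $a=3\sqrt n$, $B$ is a large constant and $\delta\le B^{-C_0}$ is a small constant. Both constants depend only on $m$.

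In both cases let $\tau=\delta^4/n$. A frame is *good* if $\mathcal T/a$ satisfies (3) with all three right-hand sides halved.

### Planting a frame

In any orthonormal basis, the coefficients of $\mu$, divided by the square roots of the corresponding multinomial coefficients, are independent standard normals. For a frame $X$, let $\eta_X\in\mathbb R^{10}$ collect these normalized coefficients for the monomials $s^\alpha$ with $|\alpha|\le3$. Let $t\in\mathbb R^{10}$ be their values for the polynomial

$$a\big(1+\tfrac m2\|s\|^2+\delta^3P(s/\delta)\big).$$

Then $\|t\|\le C_1a$, where $C_1$ is absolute.

To describe the other pinned coefficients, use the orthonormal symmetric tensors of order $d$

$$U_0=x^d,\qquad U_i=\sqrt d\,x^{d-1}v_i\quad(i=1,2),$$

where products are symmetrized tensor products. The normalized coefficients of $y_j$ and $s_iy_j$ are

$$\xi_{ij}=\sqrt m\,\langle\mathcal T,U_i\otimes f_j\rangle,\qquad 0\le i\le2,$$

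where $f_1,\dots,f_{n-3}$ is an orthonormal basis of $X^\perp$. Define

$$W_X=\frac{\mathbf 1\{\|\eta_X-t\|\le\tau\}}{\mathbb P(\|\eta_X-t\|\le\tau)}\prod_{i,j}\kappa(\xi_{ij}),\qquad\kappa(\xi)=\sqrt{1+\tau^{-2}}\;e^{-\xi^2/(2\tau^2)}.$$

This weight has mean one and does not depend on the choice of the $f_j$. Let $\mathbb P_X$ be the law with density $W_X$ relative to the Gaussian law. Under $\mathbb P_X$, the $\xi_{ij}$ are independent centered normals of variance at most $\tau^2$, and the unpinned coefficients keep their distribution.

We claim that

$$\mathbb P_X(X\text{ is good})\to1.\tag{5}$$

With probability tending to one, $\|e\|\le C\tau\sqrt n\le\delta^4/2$. A sample from $\mathbb P_X$ is obtained from a Gaussian tensor by replacing $3n+1$ coordinates, a change of Frobenius norm $O(\sqrt n)$ with probability tending to one. The standard bound $\|\mathcal T\|\le C\sqrt n$ therefore remains valid.

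Finally, $L=G_0/a-mI$, where $G_0$ is a GOE matrix of dimension $n-3$ with off-diagonal variance $m(m-1)$. If $a=3\sqrt n$, then $\|G_0/a\|\le3m/4$ with probability tending to one, and hence $\|L^{-1}\|\le4/m$. If $a=1$, condition on the traceless part of $G_0$. Each eigenvalue of $L$ is then normal with variance at least $1/n$. A union bound gives $\mathbb P_X(\|L^{-1}\|>n^2/2)=O(n^{-1/2})$. This proves (5).

With $dX$ denoting the uniform probability measure on frames, put

$$Z=\int W_X\,dX,\qquad Z_{\rm good}=\int_{X\text{ good}}W_X\,dX,\qquad Z_r=\iint_{|x^Tx'|\ge1-r^2/2}W_XW_{X'}\,dX\,dX'.$$

Then $\mathbb EZ=1$, and $\mathbb E(Z-Z_{\rm good})\to0$ by (5).

Choose a maximal family of good frames whose first vectors are $r/2$-separated in the distance $\min_\pm\|x\pm x'\|$. Let $\ell$ be its cardinality. The good frames split into $\ell$ classes, each of diameter at most $r$ in this distance. By Cauchy–Schwarz,

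$$Z_{\rm good}^2\le\ell\,Z_r.\tag{6}$$

If $\delta$ is small compared with $r$, Lemma 2 gives $\ell$ disjoint traps.

### Two frames

For frames $X,X'$, put

$$Q=X^TX',\qquad\sigma=\|Q\|,\qquad q=x^Tx',\qquad\Gamma=\big(\langle U_i,U_j'\rangle\big)_{i,j=0}^2 .$$

Almost surely $V=\operatorname{span}(X,X')$ has dimension six. In that case define

$$\Delta=\frac{\det(I-QQ^T)}{\det(I-\Gamma\Gamma^T)}.$$

**Lemma 3.** *The following statements hold.*

*(a) $\|\Gamma\|\le\sigma^d$. Consequently $\Delta\le(1-\sigma^2)/(1-\sigma^{2d})^3$.*

*(b) $\Gamma=q^{d-1}\Gamma_1+(d-1)q^{d-2}\Gamma_2$, where $\|\Gamma_1\|\le3\sqrt d$, $\|\Gamma_2\|\le1$ and $\operatorname{rank}\Gamma_2\le1$.*

*(c) $\Delta\le(1-q^2)/(1-q^{2d})$.*

*Proof.* For (a), note that $\Gamma$ is a compression of $Q^{\otimes d}$. For (b), direct calculation gives, for $i,j\ge1$,

$$\Gamma_{00}=q^d,\qquad\Gamma_{0j}=\sqrt d\,q^{d-1}Q_{0j},\qquad\Gamma_{i0}=\sqrt d\,q^{d-1}Q_{i0},$$

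$$\Gamma_{ij}=q^{d-1}Q_{ij}+(d-1)q^{d-2}Q_{i0}Q_{0j}.$$

For (c), observe that the numerator of $\Delta$ is the Gram determinant of the six frame vectors, and its denominator is that of the six tensors $U_i,U_j'$. Let $\Pi$ be the orthogonal projection onto $\{x,x'\}^\perp$. Let $\mathcal G(\theta)$ be the Gram matrix of $\Pi v_1,\Pi v_2,\Pi v_1',\Pi v_2'$, with its two off-diagonal $2\times2$ blocks multiplied by $\theta$. The numerator equals $(1-q^2)\det\mathcal G(1)$.

The denominator equals $1-q^{2d}$ times the Gram determinant of $U_1,U_2,U_1',U_2'$ after projecting out $U_0,U_0'$. Projecting out all symmetric tensors on $\operatorname{span}(x,x')$ can only decrease this determinant. What remains are the tensors $\sqrt d\,x^{d-1}\Pi v_i$ and $\sqrt d\,x'^{d-1}\Pi v_i'$, whose Gram matrix is $\mathcal G(q^{d-1})$. By the Schur complement formula, $\det\mathcal G(\theta)\ge\det\mathcal G(1)$ for $|\theta|\le1$. ∎

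Choose the bases of $X^\perp$ and $X'^\perp$ to share $n-6$ vectors spanning $V^\perp$. Each shared vector gives two standard normal triples, $(\xi_{ij})_i$ and $(\xi'_{ij})_i$, with cross-covariance $\Gamma$. These pairs are independent of one another and of the restriction of $\mathcal T$ to $V$.

For standard normals with correlation $\rho$,

$$\mathbb E\,\kappa(\xi)\kappa(\xi')=\Big(1-\frac{\rho^2}{(1+\tau^2)^2}\Big)^{-1/2}\le(1-\rho^2)^{-1/2}.$$

Using the singular value decomposition of $\Gamma$, we conclude that

$$\mathbb EW_XW_{X'}\le\det(I-\Gamma\Gamma^T)^{-(n-6)/2}\,\psi(Q),\qquad\psi(Q)=\mathbb E\,h(\zeta)h(\zeta').$$

Here $\zeta\in\mathbb R^{19}$ consists of $\eta_X$ and the nine remaining $\xi_{ij}$, and $h(\zeta)$ is the corresponding factor of $W_X$.

For $n\ge6$, the $3\times3$ corner $Q$ of a Haar orthogonal matrix has density $\omega_n\det(I-QQ^T)^{(n-7)/2}$ on $\{\|Q\|<1\}$, where $\omega_n\sim(n/2\pi)^{9/2}$ [6, Chapter 7]. Hence, for every measurable $\Omega$,

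$$\mathbb E\iint_{Q\in\Omega}W_XW_{X'}\,dX\,dX'\le\omega_n\int_\Omega\Delta^{(n-6)/2}\,\psi(Q)\,\frac{dQ}{\sqrt{\det(I-QQ^T)}}.\tag{7}$$

The last factor is integrable, as the case $n=6$ shows.

**Lemma 4.** *In both parameter regimes, $\psi(Q)\le n^C\exp(\|t\|^2\sigma^m)$ for large $n$. If $a=1$, then also $\psi(Q)\le1+o(1)$ as $Q\to0$, uniformly in $n$.*

*Proof.* Since $\tau\|t\|=O(1)$, we have $\sup h\le C\tau^{-19}e^{\|t\|^2/2}$. Write $t^T\eta_X=\langle\mathcal T,\mathcal S\rangle$, where $\mathcal S$ is a symmetric tensor on $\operatorname{span}X$ with $\|\mathcal S\|_F=\|t\|$. Define $\mathcal S'$ likewise. If $h(\zeta)h(\zeta')\ne0$, then

$$\langle\mathcal T,\mathcal S+\mathcal S'\rangle\ge2\|t\|^2-2\tau\|t\|.$$

By the exponential Markov inequality, this event has probability at most $C\exp(-\|t\|^2+\langle\mathcal S,\mathcal S'\rangle)$. The first claim follows because $\langle\mathcal S,\mathcal S'\rangle\le\|t\|^2\sigma^m$.

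For the second claim, let $\rho$ be the norm of the cross-covariance of $\zeta$ and $\zeta'$. When $Q=0$, the entries of $\zeta$ belong to monomials of bidegree $(m,0)$ or $(m-1,1)$ in the variables of $(X,X')$. Those of $\zeta'$ have bidegree $(0,m)$ or $(1,m-1)$. These bidegrees are distinct because $m\ge3$. By continuity, $\rho\to0$ as $Q\to0$, and $\rho$ does not depend on $n$.

The joint density of $(\zeta,\zeta')$, divided by the product of its marginals, is at most

$$(1-\rho^2)^{-19/2}\exp\big(\rho(\|\zeta\|^2+\|\zeta'\|^2)/2\big).$$

Let $\nu$ be the probability measure with density $h$ relative to the standard normal law. When $a=1$, we have $\int e^{\|\zeta\|^2/4}d\nu\le C$. For $\rho\le1/2$, Jensen's inequality gives $\psi\le(1-\rho^2)^{-19/2}C^{4\rho}$. ∎

### Proof of Theorem 1

We first show that $\mathbb EZ^2\le1+o(1)$. Fix a small $\varepsilon>0$.

On $\{\sigma\le\varepsilon\}$, Lemma 3(a) gives $\Delta\le e^{-\sigma^2/2}$, and $\psi$ is bounded. Substitute $Q=Y/\sqrt n$ in (7). For fixed $Y$ we have $\|\Gamma\|=O(1/n)$, so $\Delta^{(n-6)/2}\to e^{-\|Y\|_F^2/2}$. By Lemma 4 and dominated convergence, this region contributes at most $1+o(1)$.

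On $\{\sigma>\varepsilon\}$, we claim that $\Delta$ is bounded away from one. By Lemma 3(a) and (b), the largest singular value of $\Gamma$ is at most $\sigma^2$ and the other two are at most $3\sqrt d\,|q|$. For small $|q|$, this gives

$$\Delta\le\frac1{(1+\sigma^2)(1-9dq^2)^2}.$$

This proves the claim for $|q|\le\varepsilon'$, where $\varepsilon'$ is sufficiently small. For $|q|>\varepsilon'$, Lemma 3(c) gives $\Delta\le1/(1+\varepsilon'^2)$. Since $\psi\le n^C$, the contribution of $\{\sigma>\varepsilon\}$ tends to zero.

Thus $Z\to1$ in probability, and $Z_{\rm good}\ge1/2$ with probability tending to one.

Take $r=n^{-1/2}$. For $|q|\ge1-1/(2n)$, Lemma 3(c) gives $\Delta\le1/(d\,q^{2d-2})$. By (7), $\mathbb EZ_r\le n^Cd^{-n/2}$. Markov's inequality and (6) show that $\ell\ge n^{-C-1}d^{n/2}/4$ with probability tending to one. Lemma 2 completes the proof. ∎

### Proof of Theorem 2

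Put $\Theta=\frac12\log\Delta+9C_1^2\sigma^m$. By Lemma 4,

$$\Delta^{(n-6)/2}\psi\le n^Ce^{(n-6)\Theta}.$$

We bound $\Theta$ for all $m$ above an absolute constant.

If $\sigma\le1-m^{-1/2}$, Lemma 3(a) gives

$$\Theta\le-\tfrac12\sigma^2+3\sigma^{2d}+9C_1^2\sigma^m\le0.$$

If $\sigma>1-m^{-1/2}$, then $\Delta\le3m^{-1/2}$. For $|q|>1-m^{-1/2}$ this follows from Lemma 3(c). For the remaining $q$, Lemma 3(b) shows that $\|\Gamma\|\to0$ uniformly as $m\to\infty$, while $\det(I-QQ^T)\le1-\sigma^2\le2m^{-1/2}$. So $\Theta\le-1$ throughout this region.

Fix such an $m$ and take $r=m^{-1/4}$. By (7), $\mathbb EZ^2\le n^C$ and $\mathbb EZ_r\le n^Ce^{-n}$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P(Z_{\rm good}\ge1/4)\ge n^{-C},\qquad\mathbb P(Z_r>e^{-2n/3})\le n^Ce^{-n/3}.$$

Let $\mathcal E$ be the set of tensors that have at least $e^{n/2}$ good frames with $r/2$-separated first vectors. By (6), $\mathbb P(\mathcal E)\ge n^{-C}$ for large $n$.

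Good frames satisfy (3) with a factor of two to spare, and $B,\delta$ do not depend on $n$. Hence there is $c>0$ such that they still satisfy (3) after any change of $\mathcal T$ of Frobenius norm at most $c\sqrt n$. Gaussian concentration gives

$$\mathbb P\big(\operatorname{dist}_F(\mathcal T,\mathcal E)\ge c\sqrt n\big)\le e^{-c^2n/4}/\mathbb P(\mathcal E).$$

The theorem follows from Lemma 2. ∎

## Appendix C. Proof of Theorem 3

Identify $x^\perp$ with $\mathbb R^{n-1}$, measurably in $x$, and put

$$\varphi_x(\zeta)=\mu(w/\|w\|),\qquad w=x+\zeta/\sqrt m.$$

With independent standard normals $a_\alpha$,

$$\varphi_x(\zeta)=\Big(1+\frac{\|\zeta\|^2}m\Big)^{-m/2}\sum_{|\alpha|\le m}\Big(\frac{m!}{(m-|\alpha|)!\,m^{|\alpha|}}\Big)^{1/2}\frac{a_\alpha\zeta^\alpha}{\sqrt{\alpha!}}.$$

As $m\to\infty$, this converges in law, in $C^2$ of any closed ball, to

$$\varphi(\zeta)=e^{-\|\zeta\|^2/2}\sum_\alpha\frac{a_\alpha\zeta^\alpha}{\sqrt{\alpha!}}.$$

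The limit has full support, since polynomials are dense in $C^2$ of the ball. For $x'\ne\pm x$, the cross-covariance of $\varphi_x$ and $\varphi_{x'}$ tends to zero. These two fields therefore converge jointly to independent copies of $\varphi$.

The Riemannian gradient and Hessian of $\mu$ on the sphere are $mg$ and $mH_p$, so O–NCM is a Riemannian Newton method [1]. For NCM, write $u=u_0x+\tilde u$ in (1). This gives

$$\Big(H_p-\frac{m-1}{2\mu}gg^T\Big)\tilde u=-g,\qquad u_0=-\frac{g^T\tilde u}{2\mu}.$$

In the coordinates $\zeta$, the spherical metric multiplied by $m$ tends smoothly to the Euclidean metric. Suppose that the local field equals a function $f$. Up to errors that vanish as $m\to\infty$, the two iterations are then

$$\zeta\mapsto\zeta-\big(\nabla^2f-\beta\,\nabla f\nabla f^T/f\big)^{-1}\nabla f,\tag{8}$$

with $\beta=0$ for O–NCM and $\beta=1/2$ for NCM. The errors are uniform as long as $\zeta$, $\|f\|_{C^2}$, $1/f$ and the displayed inverse stay bounded.

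Now use the classical example [17]

$$F(\zeta)=\tfrac14\zeta_1^4-\zeta_1^2+2\zeta_1+\tfrac12\sum_{j\ge2}\zeta_j^2.$$

The map $N_F$ exchanges $0$ and $(1,0,\dots,0)$, and its derivative vanishes at $0$. So $0$ lies in a trap. For a sufficiently large constant $b$, this is also a trap for both maps (8) with $f=b+F$. Fix a ball containing it. There is a $C^2$ neighborhood $\mathcal U$ of $b+F$ such that, for all large $m$, both methods fail from $x$ whenever $\varphi_x\in\mathcal U$.

Choose a continuous functional $0\le\chi\le1$ supported in $\mathcal U$, with $\chi(b+F)=1$. The failing fraction is at least $\int\chi(\varphi_x)\,dx$, with $dx$ normalized. By dominated convergence, the mean of this integral tends to $\mathbb E\chi(\varphi)>0$ and its variance tends to zero. Take $c_n=\frac12\mathbb E\chi(\varphi)$. ∎

## Appendix D. Proof of Theorem 4

Use the chart $z\mapsto(x^*+z)/\|x^*+z\|$, with $z\perp x^*$. In case (i) the point $x^*$ is arbitrary, and in case (ii) it is the given eigenvector. Let $f$ be $\mu$ in this chart.

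At each $z$, the matrix $M$ and the triple $(f,\nabla f,\nabla^2f)$ determine each other by a linear bijection that depends smoothly on $z$. Every such triple occurs for some tensor. Near the data of a regular eigenvector, the step is a $C^2$ function that vanishes when $\nabla f=0$. The method therefore has the form

$$z'=z-\Lambda(z,f,\nabla f,\nabla^2f)\,\nabla f,$$

with a $C^1$ matrix function $\Lambda$. At a critical point with value $\lambda$ and Hessian $J$, its linearization is $I-\Lambda(z,\lambda,0,J)J$.

Given $\lambda$ and a polynomial $F$ of degree at most $m$, define a tensor by

$$\mu(x^*+z)=\lambda\big(1+\tfrac m2\|z\|^2\big)+\delta^2F(z/\delta).$$

Then $f(\delta\zeta)=\lambda+\delta^2F(\zeta)+O(\delta^4)$, in $C^2$ on compact sets. As $\delta\to0$, the iteration in the coordinates $\zeta$ converges to

$$\zeta\mapsto\zeta-\Lambda\big(0,\lambda,0,\nabla^2F(\zeta)\big)\nabla F(\zeta),\tag{9}$$

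uniformly on compact sets where this expression is defined. A trap of (9) thus gives a trap for small $\delta$, and then for all nearby tensors. It remains to choose $F$.

In case (i), take $\lambda=1$. Since the linearizations vanish, $\Lambda(0,1,0,J)=J^{-1}$ for all invertible symmetric $J$. So (9) is $N_F$. By Lemma 1 it has a trap for

$$F(\zeta)=P(\zeta_1,\zeta_2)+\tfrac12\sum_{j\ge3}\zeta_j^2.$$

In case (ii), let $\lambda$ and $J$ be the data of the given eigenpair, and put $\Lambda_0=\Lambda(0,\lambda,0,J)$. The matrix $I-\Lambda_0J$ has spectral radius less than one, so $\Lambda_0$ is invertible. Fix a unit vector $v$ and write

$$2\Lambda_0^{-1}v-Jv=\eta+\beta v,\qquad\eta\perp v.$$

The odd polynomial $\phi(t)=(15t-10t^3+3t^5)/8$ satisfies $\phi(1)=1$ and $\phi'(1)=\phi''(1)=0$. Put

$$F(\zeta)=\tfrac12\zeta^TJ\zeta+(\eta^T\zeta)\,\phi(v^T\zeta)+\beta\int_0^{v^T\zeta}\phi(t)\,dt.$$

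This is an even polynomial of degree at most six. It satisfies

$$\nabla F(\pm v)=\pm2\Lambda_0^{-1}v,\qquad\nabla^2F(\zeta)=J+O(\|\zeta\mp v\|^2)\ \text{ near }\pm v.$$

Hence (9) exchanges $v$ and $-v$, with derivative $I-\Lambda_0J$ at both points. This cycle is attracting, so it lies in a trap. ∎
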